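# Label noise gradient flow solves the Lasso for every design and every noise level, at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pillaud-Vivien, Reygner and Flammarion (2022) linked the label noise gradient flow of a quadratically parametrised model to a weighted Lasso. Their analysis needs noiseless labels, an incoherence condition on the design, and a noise level outside an intermediate band. We remove all three restrictions and strengthen the conclusion. The expected predictor at time $t$ solves the Lasso up to an error $K/t$, where $K$ is explicit, contains no condition number, and is optimal up to an absolute factor. We also identify the limit law of the predictor, whether or not the Lasso solution is unique. Finally, we prove a dichotomy. If the Lasso has a strictly complementary solution, convergence is exponential and the support is recovered almost surely. Otherwise the error is asymptotic to an explicit multiple of $1/t$, and the predictor almost surely has arbitrarily large spikes outside the support.

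**Keywords:** Label noise, Stochastic dynamics, Lasso, Fisher information.

## 1. Introduction

The noise of a training algorithm helps to decide which predictor an overparametrised model learns. Label noise is a convenient way to study this effect, because it has the geometry of minibatch noise and stays active after the data have been fitted (Blanc et al., 2020; HaoChen et al., 2021).

For the parametrisation $\beta=\theta^2$, Pillaud-Vivien, Reygner and Flammarion (2022), henceforth PRF, observed that the continuous time dynamics is a stochastic mirror flow on a weighted Lasso objective. The regularisation parameter is the noise level $\delta$. They assume that the labels are interpolated by a nonnegative vector whose support satisfies an invertibility condition and a domination (incoherence) condition. For $\delta$ below a threshold $\delta_-$, their main theorem states that the coordinates outside this support vanish and that the others eventually fluctuate at scale $\sqrt\delta$ around the Lasso solution. Above a second threshold $\delta_+$, all coordinates vanish.

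These hypotheses describe cases in which the Lasso solution has a closed form, but the Lasso makes sense without them. Moreover, the shrinkage caused by the penalty is of order $\delta$, which an error of order $\sqrt\delta$ cannot resolve. We therefore ask:

> *Does the label noise flow solve the Lasso exactly, on every instance, and how fast?*

### 1.1 Main contribution and paper organisation

Section 2 recalls the model and Section 3 states the results, which can be summarised as follows.

**Theorem (Informal).** *For any data, noise level and positive initialisation, the expected predictor solves the weighted Lasso at rate $1/t$, and the predictor converges in distribution to an explicit law. Convergence is exponential, with almost sure support recovery, if and only if the Lasso has a strictly complementary solution.*

Section 4 outlines the method, and Section 5 gives examples showing that the bounds are sharp. Complete proofs are in the appendix.

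### 1.2 Additional related work

The model, its mirror structure and the use of an $n$-dimensional dual process are due to PRF. Other work on label noise gives local guarantees (Blanc et al., 2020; Damian et al., 2021) or recovery under random designs (HaoChen et al., 2021). A further line studies the limit of vanishing step size (Li et al., 2022; Stéphanovitch and Stromme, 2026). The standard convex bounds for stochastic mirror flows concern time averages and keep a nonvanishing term at constant noise and learning rate (Mertikopoulos and Staudigl, 2018).

The predictor also solves a stochastic Lotka–Volterra equation, a class studied by Hening and Nguyen (2018). The closest result is due to Ramirez Osorio (2026). In the present setting it gives convergence of time averages to the Lasso solution, the exponential decay rates of the coordinates, and exponential ergodicity when the solution has full support. It requires $X^\top X$ to be invertible, which excludes $d>n$. It does not give an explicit finite-time bound or the critical asymptotics proved here.

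Product log-Gamma invariant measures for diffusions with exponential potentials appear in O'Connell and Ortmann (2014). Our Lyapunov function is modelled on those for convex gradient flows (Brezis, 1973; Otto and Villani, 2001). We differentiate it by the calculus of Bakry and Émery (1985), keeping the dimensional term as in Villani (2000). Here the potential depends on time and need not have a normalisable Gibbs measure. A Gibbs factor damped by a Gaussian, which we use in Appendix B.5, appears for one-dimensional nonconfining potentials in Aghion et al. (2019).

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm and $\odot$ for the coordinatewise product. Functions and inequalities act coordinatewise on vectors. The total variation distance between two laws, or between the laws of two random variables, is $d_{\rm TV}$. With the convention $0\log0=0$,
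$$D(b\|\beta)=\sum_k\big(b_k\log(b_k/\beta_k)-b_k+\beta_k\big).$$
Positive constants $c,C$ may change from line to line. They may depend on the data, on $\delta$ and on the initialisation, but never on time.

## 2. Setup and preliminaries

### 2.1 Label noise stochastic gradient flow

We use the normalisation of PRF. Let $X\in\mathbb R^{n\times d}$ have columns $z_1,\dots,z_d$, let $y\in\mathbb R^n$ and $\delta>0$, and put $h_k=|z_k|^2$. The flow is
$$d\theta=-[X^\top(X\theta^2-y)]\odot\theta\,dt+\sqrt\delta\,\theta\odot[X^\top dB],\tag{1}$$
where $B$ is a standard Brownian motion in $\mathbb R^n$. The predictor is $\beta(t)=\theta(t)^2$, and $\beta(0)>0$ is deterministic.

A zero column of $X$ only produces a frozen coordinate, so we discard such columns. **No other assumption is made.** In particular, the signed parametrisation $\theta_+^2-\theta_-^2$ is covered by the design $[X,-X]$.

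### 2.2 Mirror flow structure and Lasso

Itô's formula gives
$$d\log\beta=-\nabla L_\delta(\beta)\,dt+2\sqrt\delta\,X^\top dB,\qquad L_\delta(\beta)=|X\beta-y|^2+\delta\langle h,\beta\rangle.\tag{2}$$
The weighted Lasso is the minimisation of $L_\delta$ over $\mathbb R_+^d$. Its solution set $\mathcal M$ is nonempty, convex and compact. For $\beta^L\in\mathcal M$, set
$$p=X\beta^L,\qquad \mu=2X^\top(p-y)+\delta h.$$
The optimality conditions are $\mu\ge0$ and $\langle\mu,\beta^L\rangle=0$. Expanding the square gives the optimality gap
$$\mathcal G(\beta):=L_\delta(\beta)-\min_{\mathbb R^d_+}L_\delta=|X\beta-p|^2+\langle\mu,\beta\rangle.\tag{3}$$
Thus $\mathcal M=\{\beta\ge0: X\beta=p,\ \langle\mu,\beta\rangle=0\}$, and $p$ and $\mu$ do not depend on the choice of $\beta^L$.

## 3. Main results

### 3.1 The geometry of the weighted Lasso

Split the coordinates into *active*, *critical* and *rejected* ones:
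$$S=\bigcup_{\beta\in\mathcal M}\operatorname{supp}\beta,\qquad T=\{k\notin S:\mu_k=0\},\qquad R=\{k:\mu_k>0\}.$$
By convexity, some solution has support $S$. The condition $T=\emptyset$ says that there is a *strictly complementary* solution, that is, one with $\beta^L+\mu>0$.

Let $E=\operatorname{span}\{z_k:k\in S\}$, and let $F$ be the orthogonal complement of $E$ in the range of $X$. Define
$$U(q)=\sum_{k\in S}\beta_k(0)e^{\langle z_k,q\rangle}-\langle p,q\rangle\quad(q\in E),\qquad \mathcal C=\{x\in F:\langle z_k,x\rangle<0\ \text{ for all }k\in T\}.$$
Let $Q$ have law $\pi(dq)\propto e^{-U(q)/\delta}dq$ on $E$. Independently, let $Z$ be a standard Gaussian vector of $F$ conditioned to lie in $\mathcal C$. On a zero-dimensional space these variables equal $0$. Finally, set
$$\beta^\infty_k=\mathbf 1_{k\in S}\,\beta_k(0)e^{\langle z_k,Q\rangle},\qquad g=\mathbb EZ.$$

**Lemma 1.**

1. *The cone $\mathcal C$ is nonempty, and $g\ne0$ if and only if $T\ne\emptyset$.*
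2. *The law $\pi$ is well defined, and $\mathbb E\beta^\infty$ is a Lasso solution with support $S$.*
3. *If the Lasso solution $\beta^L$ is unique, then $(\beta^\infty_k)_{k\in S}$ are independent Gamma variables with shapes $\beta^L_k/\delta$ and scale $\delta$.*

### 3.2 SDE convergence results

#### 3.2.1 A nonasymptotic guarantee

**Theorem 2 (The flow solves every Lasso).** *The solution of (1) does not explode. For any $\beta^L\in\mathcal M$, put*
$$K=D(\beta^L\|\beta(0))+\tfrac54\,\delta\operatorname{rank}X.$$
*The following statements hold for every $t>0$.*

1. *The expected last iterate satisfies*
$$L_\delta(\mathbb E\beta(t))-\min_{\mathbb R^d_+}L_\delta\le\frac Kt.$$
2. *The average $\hat\beta(t)=\frac2t\int_{t/2}^t\beta(u)\,du$ along one trajectory satisfies $\mathbb E\,\mathcal G(\hat\beta(t))\le25K/t$.*
3. *The fluctuations of the predictions satisfy*
$$\Big|\sqrt{\mathbb E|X\beta(t)-p|^2}-\sqrt{\delta\langle h,\mathbb E\beta(t)\rangle}\Big|\le\sqrt{K/t}.$$
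4. *For $\eta\in(0,1)$, with probability at least $1-\eta$, for all $u\le t$ and all $k$,*
$$\Big|\log\frac{\beta_k(u)}{\beta_k(0)}+\mu_ku\Big|\le\sqrt{h_k\,t\,\big(6K+16\delta\log(1/\eta)\big)}.$$

*In particular, $\log\beta_k(t)=-\mu_kt+O(\sqrt{t\log\log t})$ almost surely.*

The errors in the first two items tend to zero although the noise level is constant. The constant $K$ involves no eigenvalue of the design and no minimal signal strength. For $\beta(0)=(1/d,\dots,1/d)$, the dimension $d$ enters only through $|\beta^L|_1\log d$. Section 5 shows that both terms of $K$ are needed.

The third item is a finite-time form of the $\sqrt\delta$ fluctuation estimate. If $X\beta^*=y$ for some $\beta^*\ge0$, then $\delta\langle h,\mathbb E\beta(t)\rangle\le L_\delta(\mathbb E\beta(t))\le\delta\langle h,\beta^*\rangle+K/t$. Hence
$$\sqrt{\mathbb E|X\beta(t)-p|^2}\le\sqrt{\delta\langle h,\beta^*\rangle}+2\sqrt{K/t}.$$

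#### 3.2.2 The limit law

**Theorem 3 (Limit law).** *For $t\ge1$,*
$$d_{\rm TV}(\beta_S(t),\beta_S^\infty)+\sum_{k\notin S}\mathbb E\beta_k(t)\le\frac C{\sqrt t}.\tag{4}$$
*As $t\to\infty$, we have $\mathbb E\beta(t)\to\mathbb E\beta^\infty$ and*
$$\Big(\beta(t),\ \frac{\log\beta(t)+\mu t}{2\sqrt{\delta t}}\Big)\longrightarrow(\beta^\infty,X^\top Z)\quad\text{in distribution}.\tag{5}$$
*Moreover,*
$$\lim_{t\to\infty}t\,\mathcal G(\mathbb E\beta(t))=\frac\delta4|g|^2.\tag{6}$$

When the Lasso solution is unique, the limit law of coordinate $k$ has mean exactly $\beta_k^L$ and variance exactly $\delta\beta_k^L$.

#### 3.2.3 The regular and critical regimes

**Theorem 4 (Dichotomy).**

1. *If $T=\emptyset$, then $\beta_{S^c}(t)\to0$ exponentially fast almost surely, and for $t\ge1$,*
$$d_{\rm TV}(\beta_S(t),\beta_S^\infty)+|\mathbb E\beta(t)-\mathbb E\beta^\infty|\le Ce^{-ct}.$$
2. *If $T\ne\emptyset$, then the limit (6) is positive, $\liminf_{t\to\infty}\sqrt t\,\mathbb E|\beta_T(t)|_1>0$, and*
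$$\limsup_{t\to\infty}|\beta_T(t)|_1=+\infty\quad\text{almost surely}.$$

Strict complementarity is therefore necessary and sufficient for almost sure recovery of the Lasso support. Both regimes of PRF have a unique solution and $T=\emptyset$, so they fall under the first item.

**Remark.** The limit (5) also corrects one estimate of PRF. Their standard noise theorem bounds $\log\beta_k(t)+\mu_kt$, for $k\notin S$, from above by a process that converges in distribution. By (5), this quantity is asymptotically Gaussian with variance $4\delta t\operatorname{dist}(z_k,E)^2$. The bound therefore cannot hold as stated when $\operatorname{rank}X>|S|$. Their proof uses $\sum_{k\in S}\langle z_k,x\rangle^2\ge c|x|^2$ on all of $\mathbb R^n$, although the left side vanishes on $E^\perp$. Their conclusions of exponential extinction and $\sqrt\delta$ fluctuations are correct and follow from the results above. Our proofs do not use their theorems.

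## 4. Dynamics description and proof sketch

### 4.1 A dual process with a jointly convex potential

Set
$$\beta(t,x)=\beta(0)\odot\exp(X^\top x-\mu t),\qquad V(t,x)=D(\beta^L\|\beta(t,x)).$$
With $\nabla$ and $\Delta$ acting on $x$, we have
$$\nabla V=X\beta(t,x)-p,\qquad\partial_tV=-\langle\mu,\beta(t,x)\rangle,\qquad\Delta V=\langle h,\beta(t,x)\rangle.\tag{7}$$
Let $r$ solve
$$dr=-2\nabla V(t,r)\,dt+2\sqrt\delta\,dB,\qquad r(0)=0.\tag{8}$$
Then $\beta(t,r(t))$ solves (2), so it equals $\beta(t)$ by pathwise uniqueness.

Call a smooth function on $[0,\infty)\times\mathbb R^n$ *admissible* if it is nonnegative, nonincreasing in $t$, and convex **jointly** in $(t,x)$. The function $V$ is admissible, since it is a sum of convex functions of the affine quantities $\log\beta_k(t,x)$. By (3) and (7), the Lasso gap equals $|\nabla V|^2-\partial_tV$.

### 4.2 A Lyapunov function for the law

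The gap of a single trajectory need not vanish, so we work with the density $\rho_t$ of $r(t)$. Evaluating all functions at $(t,r(t))$, define
$$w=\nabla V+\delta\nabla\log\rho_t,\qquad I=\mathbb E|w|^2,\qquad A=-\mathbb E\,\partial_tV,\qquad G=I+A.$$
Since $\mathbb Ew=\mathbb E\nabla V$, the quantity $G$ dominates the gap of $\mathbb E\beta(t)$. Joint convexity makes it monotone.

**Proposition 5.** *Let $V$ be any admissible potential whose derivatives of each positive order are bounded, and let $r$ solve (8). Then $G$ is nonincreasing, and for all $t>0$,*
$$t^2G+t\,\mathbb EV+\tfrac14\mathbb E|r|^2\le\big(V(0,0)+\tfrac54\delta n\big)\,t.\tag{9}$$

The $K/t$ bound follows by truncating the exponentials.

### 4.3 Equilibrium along $E$ and diffusion along $F$

The potential confines $r$ along $E$. Along $F$ the process diffuses, and each critical coordinate acts as a soft wall. We show that $\rho_t$ approaches the density proportional to $\exp(-V/\delta-|x|^2/(8\delta t))$, which gives both components of (5). The mean force exerted by the walls is of order $t^{-1/2}$ and produces (6). Repeated contacts with the walls produce the spikes of Theorem 4.

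## 5. Examples

**The noise term of $K$ is needed.** Take $X=I_n$ and $y_k=\delta/2$ for all $k$, so that $\delta$ equals the threshold $\delta_+$ of PRF. Then $\mathcal M=\{0\}$, $\mu=0$, and $\mathcal C$ is the negative orthant. Hence $|g|^2=2n/\pi$, and
$$t\,\mathcal G(\mathbb E\beta(t))\to\frac{\delta n}{2\pi},$$
however small $D(0\|\beta(0))=|\beta(0)|_1$ is. The coefficient $5/4$ cannot be lowered below $1/(2\pi)$.

**The initialisation term is needed.** Take $n=d=1$, $X=1$, $y=-1/2$, $\beta(0)=\alpha\le1$ and $\delta=\alpha^2$. Then $\beta^L=0$, $\mu=1+\delta$ and $K=\alpha+\frac54\alpha^2$. The drift of $\beta$ is $\beta(-2\beta-1+\delta)\le0$, so $\mathbb E\beta(t)\le\alpha$. By (2) and Jensen's inequality,
$$\mathcal G(\mathbb E\beta(1))\ge\mathbb E\beta(1)\ge\alpha e^{-\mu-2\alpha}.$$
Letting $\alpha\to0$ shows that the coefficient of $D$ cannot be lowered below $1/e$.

**Several solutions.** Take $X=(1,1)$ and $y>\delta/2$, an instance excluded by PRF. The solutions form the segment $\beta_1+\beta_2=y-\delta/2$. The limit is $\beta^\infty=\Gamma\,\beta(0)/|\beta(0)|_1$, where $\Gamma$ is a Gamma variable with mean $y-\delta/2$ and scale $\delta$. Here the initialisation selects the solution.

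## 6. Conclusion

The label noise gradient flow solves the weighted Lasso on every instance, at the optimal worst-case rate $1/t$. Strict complementarity decides whether convergence is exponential and whether the support is recovered almost surely.

As in PRF, all results concern the continuous time model. The constants $c,C$ in Theorems 3 and 4 depend on the instance and have not been optimised. We leave open whether the Lyapunov function (9) has an analogue for the discrete algorithm or for matrix factorisation.

# Appendix

Projecting $y$ and $B$ onto the range of $X$ leaves (1) unchanged and shifts $L_\delta$ by a constant. We may therefore assume that $\operatorname{rank}X=n$, so that $\mathbb R^n=E\oplus F$. Let $P$ be the orthogonal projection onto $E$, and let $s=\dim E$.

Changing $\beta^L$ changes $V$ by an additive constant. In Appendices B.1–B.3, $\beta^L$ is arbitrary. Elsewhere we choose it with support $S$.

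## A. Proof of Lemma 1

**1.** Suppose that $\mathcal C$ is empty. By Gordan's alternative there is a nonzero $\lambda\ge0$, supported on $T$, with $X\lambda\perp F$. Then $X\lambda=Xa$ for some $a$ supported on $S$. For small $\varepsilon>0$, the vector $\beta^L+\varepsilon(\lambda-a)$ belongs to $\mathcal M$ by (3). This contradicts the definition of $S$.

If $k\in T$, then $\langle z_k,g\rangle=\mathbb E\langle z_k,Z\rangle<0$. If $T=\emptyset$, then $Z$ is centred.

**2.** Put $\ell_k=\log\beta_k(0)+\langle z_k,q\rangle$. Up to a constant,
$$U(q)=\sum_{k\in S}\big(e^{\ell_k}-\beta^L_k\ell_k\big).$$
For $b>0$, we have $e^\ell-b\ell\ge\frac12e^\ell+c|\ell|-C$. Since $q\mapsto X_S^\top q$ is injective on $E$,
$$U(q)\ge\tfrac12\sum_{k\in S}e^{\ell_k}+c|q|-C.\tag{10}$$
Thus $\pi$ is well defined, and (10) justifies the integrations by parts
$$\mathbb E\nabla U(Q)=0,\qquad\mathbb E\langle\nabla U(Q),Q\rangle=\delta s.\tag{11}$$
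The first identity reads $X\mathbb E\beta^\infty=p$. The vector $\mathbb E\beta^\infty$ has support $S$, so it lies in $\mathcal M$.

**3.** If $Xa=0$ with $a$ supported on $S$, then $\beta^L+\varepsilon a\in\mathcal M$ for small $\varepsilon$. Uniqueness therefore makes $X_S$ injective, and $q\mapsto\ell$ is an affine bijection from $E$ to $\mathbb R^S$. The density of $\log\beta_S^\infty$ is then proportional to $\prod_{k\in S}\exp((\beta_k^L\ell_k-e^{\ell_k})/\delta)$, which is the claim. ∎

## B. Proof of Theorems 2, 3 and 4

### B.1 A pathwise bound

Let $V$ be admissible and put $D_0=V(0,0)$. Convexity between $(t,x)$ and $(0,0)$ gives
$$\langle\nabla V(t,x),x\rangle\ge V(t,x)-D_0-t\,\partial_tV(t,x)\ge-D_0.\tag{12}$$

**Lemma 6.** *For admissible $V$, the solution of (8) does not explode, and*
$$\mathbb P\Big(\sup_{u\le t}|r(u)|^2>t\big(6(D_0+\delta n)+16\delta\log(1/\eta)\big)\Big)\le\eta.$$

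*Proof.* Fix $t>0$ and put
$$Y(u)=(1+u/t)^{-(D_0+\delta n)/(2\delta)}\exp\Big(\frac{|r(u)|^2}{8\delta(u+t)}\Big).$$
By Itô's formula, the drift of $Y$ is
$$-Y\,\frac{D_0+\langle\nabla V,r\rangle}{2\delta(u+t)},$$
which is nonpositive by (12). Stopped when $r$ leaves a ball, $Y$ is a positive supermartingale with $Y(0)=1$. By the maximal inequality, $Y\le1/\eta$ up to the explosion time with probability at least $1-\eta$. This excludes explosion. Taking logarithms and using $8\log2<6$ gives the bound. ∎

### B.2 Proof of Proposition 5

*Step 1. Regularity.* The function $\mathcal Q=(|\nabla V|^2-\partial_tV)/(2\delta)-\Delta V$ and all its derivatives are bounded. Apply Girsanov's theorem, eliminate the stochastic integral with Itô's formula for $V$, and condition on the endpoint. This gives
$$\rho_t(x)=\frac{e^{-|x|^2/(8\delta t)}}{(8\pi\delta t)^{n/2}}\;e^{(D_0-V(t,x))/(2\delta)}\;\mathbb E\exp\Big(-t\int_0^1\mathcal Q\big(tu,\,ux+2\sqrt{\delta t}\,\mathfrak b(u)\big)du\Big),$$
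where $\mathfrak b$ is a standard Brownian bridge.

On any interval $(0,t_0]$, the density $\rho_t$ is thus positive and bounded by a constant times the Gaussian density. Also, $w+x/(4t)$ and all its spatial derivatives are bounded and jointly continuous.

The Fokker–Planck equation is $\partial_t\rho=2\operatorname{div}(\rho w)$. Its right side is continuous, together with all its spatial derivatives. So the equation holds classically and may be differentiated in $x$.

These bounds justify all the differentiations and integrations by parts below. In particular, for $f$ growing polynomially together with its first derivatives, locally uniformly in $t>0$,
$$\frac d{dt}\mathbb Ef=\mathbb E\big[\partial_tf-2\langle w,\nabla f\rangle\big].\tag{13}$$
They also show that the left side of (9) tends to $0$ as $t\downarrow0$.

*Step 2. Monotonicity.* The matrix $\nabla w$ is symmetric, and $\partial_t\log\rho=2\operatorname{div}w+2\langle w,\nabla\log\rho\rangle$. Hence
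$$\partial_tw=\nabla\partial_tV+2\delta\big(\Delta w+(\nabla w)\nabla\log\rho\big)+2(\nabla w-\nabla^2V)w.$$
Integration by parts gives $\mathbb E\langle w,\Delta w+(\nabla w)\nabla\log\rho\rangle=-\mathbb E\|\nabla w\|_{\rm F}^2$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. By (13),
$$\begin{aligned}I'&=\mathbb E\big[2\langle w,\nabla\partial_tV\rangle-4\langle w,\nabla^2V\,w\rangle\big]-4\delta\,\mathbb E\|\nabla w\|_{\rm F}^2,\\ A'&=\mathbb E\big[-\partial_t^2V+2\langle w,\nabla\partial_tV\rangle\big].\end{aligned}$$
In the sum, the terms containing $V$ equal minus the space-time Hessian form of $V$ evaluated at $(1,-2w)$. Their total is nonpositive by joint convexity. With $m=\mathbb E\operatorname{div}w$, the Cauchy–Schwarz inequality yields
$$G'\le-4\delta m^2/n\le0.\tag{14}$$

*Step 3. The Lyapunov function.* By (13) and integration by parts,
$$(\mathbb EV)'=-A-2I-2\delta m,\qquad \tfrac14(\mathbb E|r|^2)'=-\mathbb E\langle w,r\rangle=\delta n-\mathbb E\langle\nabla V,r\rangle.\tag{15}$$
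By (12), the last expression is at most $\delta n+D_0-\mathbb EV-tA$. The derivative of the left side of (9) is therefore at most
$$\Big(2tI+2tA-\frac{4\delta t^2m^2}n\Big)+\big(\mathbb EV-tA-2tI-2\delta tm\big)+\big(\delta n+D_0-\mathbb EV-tA\big).$$
This equals $D_0+\delta n-2\delta tm-4\delta(tm)^2/n$, which is at most $D_0+\frac54\delta n$. Integrating from $0$ proves (9). ∎

We record some further identities in the same setting. Define
$$W=\mathbb E\Big|w+\frac r{4t}\Big|^2,\qquad\Psi=\mathbb E\langle\nabla V,r\rangle-tA.$$
By (15), $\mathbb E\langle w,r\rangle=\Psi+tA-\delta n$. Consequently,
$$t\Big(W+\frac A2\Big)=tG+\frac{\Psi-\delta n}2+\frac{\mathbb E|r|^2}{16t},\qquad \mathbb E|r(t)|^2=4\int_0^t\big(\delta n-\Psi(u)-uA(u)\big)du.\tag{16}$$
Since $\mathbb Ew=\mathbb E\nabla V$, Jensen's inequality gives
$$|\mathbb E\nabla V|^2\le I,\qquad\Big|\mathbb E\nabla V+\frac{\mathbb Er}{4t}\Big|^2\le W.\tag{17}$$
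Finally, let $f$ be a $C^1$ vector field with $|f|+\|\nabla f\|_{\rm F}\le Ce^{C|x|}$. Integration by parts gives
$$\big|\mathbb E[\langle\nabla V,f\rangle-\delta\operatorname{div}f]\big|\le\sqrt{I\;\mathbb E|f|^2},\tag{18}$$
because the expectation on the left equals $\mathbb E\langle w,f\rangle$.

### B.3 Truncation and proof of Theorem 2

Return to the potential of Section 4.1. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define $e_M$ by $e_M=\exp$ on $(-\infty,M]$ and $e_M''(\ell)=e^\ell\chi(\ell-M)$. Then $e_M$ is increasing and convex, with bounded derivatives of each positive order. The functions $e_M,e_M',e_M''$ are all at most $\exp$.

Take $e^M$ larger than every $\beta_k(0)$ and every $\beta_k^L$. With $\ell_k=\log\beta_k(t,x)$, set
$$V^M(t,x)=\sum_k\big(e_M(\ell_k)-\beta_k^L\ell_k+\beta^L_k\log\beta_k^L-\beta^L_k\big).$$
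Each summand is convex in $\ell_k$. It is positive if $\beta_k^L=0$, and otherwise has minimum $0$ at $\log\beta_k^L$. Also $\partial_tV^M=-\sum_k\mu_ke_M'(\ell_k)\le0$. So Proposition 5 applies to $V^M$, and we have $V^M(0,0)=D_0$ and $0\le V^M\le V$. A superscript $M$ will denote quantities associated with $V^M$.

The processes $r^M$ and $r$ agree until some $\ell_k$ reaches $M$. By Lemma 6, they agree on any bounded time interval with probability tending to one. The same lemma gives Gaussian tails uniformly in $M$. The functions $V^M$ and their first derivatives are bounded by $Ce^{C|x|}$, uniformly in $M$ and $t$. Hence all expectations in (9) and (16)–(18) that do not involve $w$ converge to their counterparts for $V$, and are locally bounded in time, uniformly in $M$.

The functions $G^M$ are nonincreasing and satisfy $0\le G^M(t)\le K/t$. By Helly's theorem, a subsequence converges at every $t>0$. We work along this subsequence and **define** $G$, $I$ and $W$ for the untruncated process as the limits of $G^M$, $I^M$ and $W^M$. The last two limits exist by $I^M=G^M-A^M$ and (16).

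With this definition, $G$ is nonincreasing, and (9) and (16)–(18) hold for the untruncated process. In particular,
$$A(t)=\langle\mu,\mathbb E\beta(t)\rangle,\qquad I+A\le K/t,\qquad\mathbb EV\le K,\qquad\mathbb E|r(t)|^2\le4Kt.\tag{19}$$

**Item 1.** By (3), (7) and (17), $\mathcal G(\mathbb E\beta(t))\le I+A\le K/t$.

**Item 2.** By (8),
$$t\,(X\hat\beta(t)-p)=2\sqrt\delta\,\big(B(t)-B(t/2)\big)-r(t)+r(t/2).$$
By (19) and $\delta n\le K$, the right side has $L^2$ norm at most $(2+2\sqrt2)\sqrt{Kt}$. Also $\mathbb E\langle\mu,\hat\beta(t)\rangle\le(2\log2)K/t$. The claim follows from $(2+2\sqrt2)^2+2\log2<25$.

**Item 3.** Put $a^2=\mathbb E|\nabla V|^2$ and $b^2=\delta\,\mathbb E\Delta V$, with $a,b\ge0$. Taking $f=\nabla V$ in (18) gives $|a^2-b^2|\le a\sqrt I$. Hence $|a-b|\le\sqrt I$, and (7) identifies $a$ and $b$.

**Item 4.** We have $\log(\beta_k(u)/\beta_k(0))+\mu_ku=\langle z_k,r(u)\rangle$, so the bound and nonexplosion follow from Lemma 6. The almost sure statement follows from the Borel–Cantelli lemma with $t=2^j$ and $\eta=j^{-2}$. ∎

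### B.4 Convergence of the predictor and of its mean

**Outside the support.** By Lemma 1, we can fix $v\in F$ with $\langle z_k,v\rangle\le-1$ for all $k\in T$. Define
$$N=\sum_{k\in T}\beta_k,\qquad\tilde N=-\sum_{k\in T}\langle z_k,v\rangle\beta_k\ge N,\qquad\mathcal R=\sum_{k\in R}\langle z_k,v\rangle\beta_k.$$
By (19), $\mathbb E\beta_k(t)\le K/(\mu_kt)$ for $k\in R$. Since $p\in E$,
$$\langle\nabla V,v\rangle=\mathcal R-\tilde N,\qquad\mathbb E|\mathcal R|\le C/t.\tag{20}$$
By (17), $\mathbb EN\le|v|\sqrt{K/t}+C/t$. This bounds the sum in (4).

**On the support.** If $S$ is empty there is nothing to prove. Otherwise $\pi$ is a log-concave probability measure, so it satisfies a Cheeger inequality (Bobkov, 1999). That is, there is $C_\pi<\infty$ such that, for every locally Lipschitz integrable $\varphi$,
$$\int\Big|\varphi-\int\varphi\,d\pi\Big|\,d\pi\le C_\pi\int|\nabla\varphi|\,d\pi.$$
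Let $\bar\rho$ be the density of $Pr^M(t)$ on $E$, and take $\varphi=\bar\rho/\pi$. Then
$$\delta\pi\nabla\varphi(q)=\delta\nabla\bar\rho(q)+\bar\rho(q)\nabla U(q)=\int_{q+F}\big(Pw^M+\nabla U(q)-P\nabla V^M\big)\rho_t^M.$$
Integrate the norm over $q$ and let $M\to\infty$. Since $P\nabla V-\nabla U(Px)=\sum_{k\notin S}\beta_k(t,x)Pz_k$, we obtain
$$d_{\rm TV}(Pr(t),\pi)\le\frac{C_\pi}{2\delta}\Big(\sqrt{K/t}+\sum_{k\notin S}|z_k|\,\mathbb E\beta_k(t)\Big).$$
The vector $\beta_S(t)$ is the same function of $Pr(t)$ as $\beta_S^\infty$ is of $Q$. This proves (4), and shows that $\beta(t)\to\beta^\infty$ in distribution.

**Uniform integrability.** Put
$$\psi(\beta)=\sum_k(\beta_k-\beta_k^L)\log\frac{\beta_k}{\beta_k(0)}.$$
This function is continuous on $\mathcal O=\{\beta\ge0:\beta_S>0\}$. We have $\langle\nabla V,x\rangle=\psi(\beta(t,x))+t\langle\mu,\beta(t,x)\rangle$. So $\Psi(t)=\mathbb E\psi(\beta(t))$, and (12) gives
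$$0\le V\le\psi+D_0\le J:=\langle\nabla V,x\rangle+D_0.$$

For $\lambda\ge1$, let $\varphi(a)=(1+e^{-(a-\lambda)/(2\delta)})^{-1}$. It satisfies $\varphi/2\le\varphi-\delta\varphi'\le\varphi\le1$. Apply (18) with $f(x)=\varphi(V(t,x))\,x$, whose divergence is $n\varphi(V)+\varphi'(V)\langle\nabla V,x\rangle$. This gives
$$\tfrac12\mathbb E[\varphi(V)J]\le(D_0+\delta n)\,\mathbb E\varphi(V)+\sqrt{K/t}\,\big(\mathbb E|r|^4\big)^{1/4}\big(\mathbb E\varphi(V)\big)^{1/4}.$$
Lemma 6 gives $\mathbb E|r|^4\le Ct^2$. Markov's inequality and (19) give $\mathbb E\varphi(V)\le e^{-\lambda/(4\delta)}+2K/\lambda$. Since $\varphi\ge1/2$ on $[\lambda,\infty)$,
$$\sup_{t>0}\mathbb E[J\,\mathbf 1_{V\ge\lambda}]\le C\lambda^{-1/4}.$$
As $|\beta|_1\le2V+C$, it follows that
$$\sup_{t>0}\mathbb E\big[|\beta(t)|_1\mathbf 1_{|\beta(t)|_1\ge\lambda}\big]\le C\lambda^{-1/4}.\tag{21}$$

On $\{V\le\lambda\}$, the predictor stays in a compact subset of $\mathcal O$. Hence the families $\beta(t)$ and $\psi(\beta(t))$ are uniformly integrable. Since $\psi(\beta^\infty)=\langle\nabla U(Q),Q\rangle$, (11) yields
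$$\mathbb E\beta(t)\to\mathbb E\beta^\infty,\qquad\Psi(t)\to\delta s.\tag{22}$$

### B.5 The diffusive scale and the end of the proof of Theorem 3

*Step 1. A reference measure.* Define the probability density
$$\nu_t(x)=\Xi_t^{-1}\exp\Big(-\frac{V(t,x)}\delta-\frac{|x|^2}{8\delta t}\Big).$$
Write $x=q+2\sqrt{\delta t}\,\zeta$ with $q\in E$ and $\zeta\in F$. Up to a constant factor, the exponential equals
$$e^{-U(q)/\delta-|\zeta|^2/2}\;\exp\Big(-\frac{|q|^2}{8\delta t}-\frac1\delta\sum_{k\notin S}\beta_k(t,x)\Big).$$
Fix $(q,\zeta)$ and let $t\to\infty$. For $k\in R$, we have $\beta_k(t,x)\to0$. For $k\in T$, it tends to $0$ or $\infty$ according to whether $\langle z_k,\zeta\rangle$ is negative or positive. This scalar product is nonzero for almost every $\zeta$, because $\mathcal C\ne\emptyset$.

So the second factor, which is at most $1$, tends almost everywhere to $\mathbf 1_{\mathcal C}(\zeta)$. By dominated convergence, the law of $(q,\zeta)$ under $\nu_t$ tends to that of $(Q,Z)$ in total variation. Moreover, for some $c_0>0$,
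$$\epsilon(t):=\delta\log\frac{\Xi_t}{c_0\,t^{(n-s)/2}}\longrightarrow0.$$

Define $\nu_t^M$, $\Xi_t^M$ and $\epsilon^M$ from $V^M$ in the same way, with the same $c_0$. Then $\Xi_t\le\Xi_t^M\le(8\pi\delta t)^{n/2}$. By dominated convergence, $\nu_t^M\to\nu_t$ in total variation and $\epsilon^M(t)\to\epsilon(t)$.

*Step 2. Entropy dissipation.* In this step we work with $V^M$ and omit the superscript. The Bakry–Émery criterion states that if $-\nabla^2\log\nu\succeq a\,\mathrm{Id}$ with $a>0$, then
$$\mathrm{KL}(\rho\|\nu)\le\frac1{2a}\int|\nabla\log(\rho/\nu)|^2\rho.$$
Here $a=1/(4\delta t)$ and $\delta\nabla\log(\rho_t/\nu_t)=w+x/(4t)$. Hence
$$0\le\delta\,\mathrm{KL}(\rho_t\|\nu_t)\le2tW.\tag{23}$$
Set
$$\kappa(t)=\delta\,\mathrm{KL}(\rho_t\|\nu_t)-\epsilon(t)=\mathbb E\Big[V+\delta\log\rho_t+\frac{|r|^2}{8t}\Big]+\delta\log\big(c_0t^{(n-s)/2}\big).$$
By (13) and $\mathbb E\,\partial_t\log\rho_t=0$,
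$$\kappa'=-2W-A+\frac{\mathbb E\langle w,r\rangle}{2t}+\frac{\delta(n-s)}{2t}=-2W-\frac A2+\frac{\Psi-\delta s}{2t}.$$
By (23), $-\epsilon\le\kappa\le2tW-\epsilon$. Therefore
$$(\sqrt t\,\kappa)'\le-\sqrt t\Big(W+\frac A2\Big)+\frac{\Psi-\delta s-\epsilon}{2\sqrt t}.$$
Integrating from $1$ to $t$ gives
$$\int_1^t\sqrt u\Big(W+\frac A2\Big)du\le2W(1)-\epsilon(1)+\sqrt t\,\epsilon(t)+\int_1^t\frac{\Psi-\delta s-\epsilon}{2\sqrt u}\,du.\tag{24}$$

*Step 3. Pointwise decay.* By bounded convergence, (24) also holds for the untruncated process. By (22) and Step 1, its right side is then $o(\sqrt t)$. In particular $\int_0^tuA(u)\,du=o(t)$, and (16) gives
$$\frac{\mathbb E|r(t)|^2}t\to4\delta(n-s),\qquad t\Big(W+\frac A2\Big)=tG-\frac{\delta(n-s)}4+o(1).\tag{25}$$
Fix $\alpha\in(0,1)$. Since $G$ is nonincreasing, (24) and (25) give
$$\alpha\,tG(t)\int_{\alpha t}^t\frac{du}{\sqrt u}\le\int_{\alpha t}^t\sqrt u\,G(u)\,du=\frac{\delta(n-s)}4\int_{\alpha t}^t\frac{du}{\sqrt u}+o(\sqrt t).$$
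Let $t\to\infty$ and then $\alpha\uparrow1$. We obtain $\limsup tG(t)\le\delta(n-s)/4$. As $W$ and $A$ are nonnegative, (25) implies that $tW(t)\to0$.

*Step 4. Conclusion.* Apply Pinsker's inequality to (23) and let $M\to\infty$. This gives
$$d_{\rm TV}(r(t),\nu_t)\le\sqrt{tW(t)/\delta}\to0.$$
By Step 1, $\big(Pr(t),\,r(t)/(2\sqrt{\delta t})\big)$ converges in distribution to $(Q,Z)$. Together with (4), this proves (5).

The variables $r(t)/\sqrt t$ are bounded in $L^2$, so $\mathbb Er(t)/\sqrt t\to2\sqrt\delta\,g$. The second inequality of (17) now gives
$$\sqrt t\,\big(X\mathbb E\beta(t)-p\big)\to-\tfrac12\sqrt\delta\,g.\tag{26}$$
Step 3 also gives $tA(t)\to0$, so (6) follows from (3). ∎

### B.6 The regular regime: Theorem 4, item 1

Assume that $T=\emptyset$. Almost sure exponential extinction follows from Theorem 2.

Let $\mathcal P_u$ be the transition kernel of the diffusion on $E$ with generator $\mathcal L=2\delta\Delta-2\langle\nabla U,\nabla\rangle$. Its invariant law is $\pi$. By convexity and (10),
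$$\langle\nabla U(q),q\rangle\ge U(q)-U(0)\ge c|q|-C.$$
So for small $a>0$, the function $\Lambda(q)=\exp(a\sqrt{1+|q|^2})$ satisfies $\mathcal L\Lambda\le-c\Lambda+C$. For an elliptic diffusion with smooth coefficients, this drift condition implies (Meyn and Tweedie, 1993, Theorem 6.1) that, for some $c_1>0$,
$$d_{\rm TV}(\mathcal P_u(q,\cdot),\pi)\le C\Lambda(q)e^{-c_1u}.\tag{27}$$

Choose $\varepsilon>0$ with $a\varepsilon\le c_1/4$ and $\varepsilon|z_k|\le\mu_k/4$ for all $k\in R$. By Lemma 6, the event $\Omega_t=\{\sup_{u\le t}|r(u)|\le\varepsilon t\}$ has probability at least $1-Ce^{-ct}$. On this event,
$$\beta_k(u)\le\beta_k(0)e^{-\mu_kt/4}\qquad\text{for }k\in R,\ u\in[t/2,t].\tag{28}$$
The process $q=Pr$ satisfies
$$dq=-2\nabla U(q)\,du-2b\,du+2\sqrt\delta\,P\,dB,\qquad b=\sum_{k\in R}\beta_kPz_k.$$
By (28), there are $C_2,c_2>0$ such that $|b|\le C_2e^{-c_2t}$ on $[t/2,t]$ whenever $\Omega_t$ occurs. Put $\tilde b=b\,\mathbf 1_{|b|\le C_2e^{-c_2t}}$ and
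$$\tilde B(u)=P\big(B(u)-B(t/2)\big)-\delta^{-1/2}\int_{t/2}^u\tilde b.$$

By Girsanov's theorem, $\tilde B$ is a Brownian motion on $[t/2,t]$ under a probability $\tilde{\mathbb P}$ that agrees with $\mathbb P$ up to time $t/2$. Moreover, $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le tC_2^2e^{-2c_2t}/(4\delta)$.

Let $\tilde q$ solve $d\tilde q=-2\nabla U(\tilde q)\,du+2\sqrt\delta\,d\tilde B$ with $\tilde q(t/2)=q(t/2)$. Then $\tilde q=q$ on $\Omega_t$, and $\tilde q$ has kernel $\mathcal P$ under $\tilde{\mathbb P}$. By (27) and Pinsker's inequality,
$$d_{\rm TV}(q(t),\pi)\le2\,\mathbb P(\Omega_t^c)+d_{\rm TV}(\mathbb P,\tilde{\mathbb P})+Ce^{a\varepsilon t-c_1t/2}\le Ce^{-ct}.$$

It remains to treat the means. The last bound and (28) give, for every $k$ and $\lambda\ge1$,
$$\big|\mathbb E[\beta_k(t)\wedge\lambda]-\mathbb E[\beta_k^\infty\wedge\lambda]\big|\le C\lambda e^{-ct}.$$
By (21) and Fatou's lemma, removing the truncation at $\lambda$ costs at most $C\lambda^{-1/4}$. Taking $\lambda=e^{ct/2}$ completes the proof. ∎

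### B.7 The critical regime: Theorem 4, item 2

Assume that $T\ne\emptyset$, so that $g\ne0$ by Lemma 1. We use $v$, $N$, $\tilde N$ and $\mathcal R$ from Appendix B.4. Fix a level $\ell>0$. The positive constants $a_1,a_2,\dots$ below **do not depend on $\beta(0)$**.

Project (26) onto $F$ and use $\mathbb E|\beta_R(t)|_1=O(1/t)$. This gives
$$\liminf_{t\to\infty}\sqrt t\,\mathbb EN(t)\ge a_1:=\frac{\sqrt\delta\,|g|}{2\max_k|z_k|}>0.\tag{29}$$

*Step 1. Large values carry a fixed share of the mean.* Choose a bounded $C^1$ function $\varphi$ on $\mathbb R_+$, with bounded derivative, such that $\varphi(a)=e^{a/\delta}-1$ on $[0,\ell]$. Then
$$\varphi(a)^2\le Ca,\qquad\delta\varphi'(a)-\varphi(a)\ge1-a_2\mathbf 1_{a>\ell}.$$
Apply (18) to $f=\varphi(N)\,v$, whose divergence is $-\varphi'(N)\tilde N$. By (20) and $\mathbb EN=O(t^{-1/2})$,
$$\big|\mathbb E[\tilde N\,(\delta\varphi'-\varphi)(N)]\big|\le C\,\mathbb E|\mathcal R|+C\sqrt{\mathbb EN/t}=O(t^{-3/4}).$$
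Hence $a_2\,\mathbb E[\tilde N\mathbf 1_{N>\ell}]\ge\mathbb EN-O(t^{-3/4})$. By (29), the variable
$$H_t=\frac1{\sqrt t}\int_t^{2t}\tilde N(u)\,\mathbf 1_{N(u)>\ell}\,du$$
satisfies $\liminf_{t\to\infty}\mathbb EH_t\ge a_3$.

*Step 2. A spike has positive probability.* By (8) and (20),
$$0\le H_t\le\frac1{\sqrt t}\int_t^{2t}\tilde N\,du=Y_t+\frac1{\sqrt t}\int_t^{2t}\mathcal R\,du,$$
where
$$Y_t=\frac{\big\langle v,\ r(2t)-r(t)-2\sqrt\delta\,(B(2t)-B(t))\big\rangle}{2\sqrt t}.$$
The term containing $\mathcal R$ tends to $0$ in $L^1$. The first limit in (25) gives $\limsup\mathbb EY_t^2\le a_4$. By the Cauchy–Schwarz inequality,
$$\mathbb EH_t\le\sqrt{\mathbb EY_t^2\;\mathbb P(H_t>0)}+o(1).$$
Thus $\liminf\mathbb P(H_t>0)\ge a_5:=a_3^2/a_4$.

*Step 3. Zero–one law.* Let $\mathcal A_\ell$ be the event that $N(u)>\ell$ at arbitrarily large times $u$. Step 2 shows that $\mathbb P(\mathcal A_\ell)\ge a_5$ for every initial condition in $(0,\infty)^d$.

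The event $\mathcal A_\ell$ is invariant under time shifts, and $\beta$ is a time-homogeneous Markov process on $(0,\infty)^d$. With $(\mathcal F_t)$ its filtration, we therefore have $\mathbb P(\mathcal A_\ell\mid\mathcal F_t)\ge a_5$ for all $t$. By Lévy's zero–one law, the left side tends to $\mathbf 1_{\mathcal A_\ell}$ almost surely, so $\mathbb P(\mathcal A_\ell)=1$. Intersecting over integer $\ell$ gives $\limsup_{t\to\infty}|\beta_T(t)|_1=\infty$ almost surely. ∎
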